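# Exact minimax prediction after arbitrary tuning of convex regularization in Gaussian linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized prediction of $m$ domain means is studied in linear mixed models whose covariates carry measurement errors of unknown size and distribution. The model errors are normal with known covariance and independent of the measurement errors. We consider a predictor that is selected from $M$ convex regularizations by an arbitrary data-driven rule. We prove that it can be modified so that its total mean squared error never exceeds that of the direct estimator, and exceeds that of the selected predictor by at most $c(1+\log M)$. The unit is the largest eigenvalue of the covariance matrix of the direct estimator, and $c$ is an absolute constant. The modification is explicit and does not depend on the selection rule. In the worst case, a cost of order $\min\{m,\log M\}$ is unavoidable. We also obtain a conservative mean squared error estimator that is valid after tuning. An unknown error scale is permitted if an independent chi-squared estimate with at least $2m$ degrees of freedom is available.

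**Keywords** Measurement errors · Minimax estimation · Regularized regression · Small area estimation · Tuning

## 1 Introduction

Linear mixed models (LMMs) are used to predict domain means when the domain samples are too small for precise direct estimation (Fay and Herriot 1979). The gain in precision comes from covariates. If these are measured with error, a model-based predictor can be less accurate than the direct estimator it replaces (Ybarra and Lohr 2008). Most corrections need the error variances, which are seldom known.

Burgard et al. (2021) proposed regularization as a remedy that needs no such information. Let $\tilde X=X+D$ be the observed design, where $X$ is the true design and $D$ contains the measurement errors. Extending Bertsimas and Copenhaver (2018), they showed that the LASSO, Ridge regression and the Elastic Net solve problems of the form

$$\min_\beta\ \max_{\Delta\in\mathbb U}\ \|y-(\tilde X+\Delta)\beta\|, \tag{1}$$

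where the uncertainty set $\mathbb U$ corresponds to the penalty. They tune the penalty by cross validation and estimate the variance components by maximum likelihood. They leave open how the regularization should be chosen when nothing is known about $D$.

Problem (1) controls a residual, and only for perturbations in $\mathbb U$. A user of the predictions needs control of the mean squared error (MSE), whatever $D$ may be. This leads to the statistical problem

$$\min_\delta\ \sup_D\ \mathrm{MSE}(\delta), \tag{2}$$

where $\delta$ ranges over all predictors and the MSE is summed over domains. A predictor solves (2) exactly when it is never worse than the direct estimator. We call it *minimax*. The question is how much of the accuracy of a tuned regularized predictor must be given up for this guarantee.

Minimax predictors have been constructed since James and Stein (1961). They may shrink toward a convex set (Bock 1982; Kuriki and Takemura 2000) or a linear smoother (Li and Hwang 1984), and they may threshold (Zhou and Hwang 2005; Maruyama 2014). In these works, the shrinkage procedure is fixed in advance. George (1986) and Bhagwat et al. (2026) combine several fixed targets without losing minimaxity, and Leung and Barron (2006) mix $M$ least squares fits at a cost of order $\log M$. These methods prescribe their own weights and do not protect a choice made by the analyst. The closest result for general fits is due to Ignatiadis and Wager (2019). Under equal variances, their cross-fitted predictor is minimax for any regression method. However, it is compared with shrinkage toward a fit from the other half of the domains, and the remainder in total MSE is of order $\sqrt m$. Tuning is an obstacle because it makes a predictor discontinuous in the data. Even the choice between two linear estimators by a preliminary test fails to be minimax (Sclove et al. 1972).

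We show that, under normal model errors independent of $D$, every tuning rule over $M$ convex regularizations can be made exactly minimax at an additive cost of order $1+\log M$. The comparison is with the tuned full-sample predictor itself and has leading constant one. The bound involves neither the number of domains, nor the design, nor the signal, nor the measurement errors. For countable families, $\log M$ is replaced by the expected code length of the selected regularization. A lower bound shows that the logarithmic order is optimal in the worst case. Thus, we do not single out one way to choose the regularization. We show that all of them can be made safe, and we determine the price.

Three ideas are borrowed. Guarding against all selection rules by a simultaneous statement follows Berk et al. (2013). Charging each candidate its code length follows Barron and Cover (1991). Integration along residual rays is related to the normal coordinates of Kuriki and Takemura (2000). The new step is a correction of the direct estimator that has norm at most $1/4$ and offsets, ray by ray, the damage from all wrongly accepted fits.

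Section 2 introduces the model, the safeguard and the two main theorems. Section 3 treats MSE estimation, dependent measurement errors and an unknown scale. Section 4 gives lower bounds, and Sect. 5 concludes. The proofs are collected in Appendices 1 to 5.

## 2 Minimax prediction after tuning

### 2.1 Model and regularized prediction

We observe $y\in\mathbb R^n$, $\tilde X=X+D$ and $Z$ in the model

$$y=\theta+e,\qquad \theta=X\beta+Zb,\qquad e\sim N(0,R). \tag{3}$$

The matrix $R$ is known and positive definite. The triple $(X,D,b)$ is independent of $e$ and otherwise arbitrary. We condition on it, so that $\theta$ is an unknown fixed vector. Bounds that hold for all $\theta$ can afterwards be averaged over any distribution of random effects and measurement errors.

The target is $\mu=L\theta$ for a known $m\times n$ matrix $L$ of rank $m$. In an area-level model, $L=I$. In a unit-level model, $L$ averages within domains. Then $\mu$ is the target of Burgard et al. (2021) whenever the sample and population means of the regressors agree in each domain, for instance for domain-level regressors.

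The direct estimator is $\bar y=Ly$, with covariance matrix $S=LRL'$. **We rescale $L$ so that the largest eigenvalue of $S$ is one.** With the Euclidean norm $\|\cdot\|$, put

$$Q(\delta)=\|\delta-\mu\|^2,\qquad \mathrm{MSE}_\theta(\delta)=E_\theta Q(\delta).$$

For given $\tilde X$, $b$ and $\beta\ne0$, the vector $\theta$ runs through $\mathbb R^n$ as $D$ varies. The direct estimator has constant MSE $\operatorname{tr}S$, and the Bayes risks of the priors $N(0,\Lambda R)$ tend to this value as $\Lambda\to\infty$. Hence, $\delta$ is minimax if and only if $\mathrm{MSE}_\theta(\delta)\le\operatorname{tr}S$ for all $\theta$.

Let $(h_j)$ be a finite or countable family of proper closed convex penalties. They may depend on $\tilde X$ and $Z$, but not on $y$. Define

$$(\hat\beta_j,\hat b_j)\in\operatorname*{argmin}_{\beta,b}\ \tfrac12\|R^{-1/2}(y-\tilde X\beta-Zb)\|^2+h_j(\beta,b),\qquad \hat\mu_j=L(\tilde X\hat\beta_j+Z\hat b_j). \tag{4}$$

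We assume that the minimum is attained for every $y$. The predictor $\hat\mu_j$ is then unique.

If $h_j$ is a penalty on $\beta$ plus $\frac12b'\Psi^{-1}b$, then (4) is regularized generalized least squares followed by best prediction of $b$ (Henderson 1975). This is the fit of Burgard et al. (2021). The index $j$ encodes the type of penalty, the regularization parameters and the working variance components. Continuous tuning values are rounded before the final fit.

A *tuning rule* is any random index $\hat\jmath$. It may depend on the data and on external randomness in any way. We fix weights $\pi_j>0$ with $\sum_j\pi_j=1$ before seeing $y$. For $M$ candidates, the natural choice is $\pi_j=1/M$.

### 2.2 The safeguard

For each candidate, define

$$g_j(y)=\bar y-\hat\mu_j,\qquad v_j=\|g_j\|^2,\qquad k_j=\operatorname{tr}\Big(\frac{\partial g_j}{\partial y'}RL'\Big),$$

with $k_j=0$ where $g_j$ is not differentiable. The quantity $k_j$ plays the role of residual degrees of freedom. For the LASSO with $R=L=I$ and no random effects, it equals $m$ minus the rank of the active columns for almost all $y$ (Tibshirani and Taylor 2012). Put

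$$a_j=\min\Big\{1,\frac{k_j}{v_j}\Big\},\qquad N_j=1+k_j+v_j,\qquad G_j=\frac{a_jk_j}{2}-8\log\frac{100N_j^{3/2}}{\pi_j}, \tag{5}$$

with $a_j=1$ if $v_j=0$. The factor $a_j$ minimizes the unbiased risk estimate of Stein (1981) among the predictors $\bar y-ag_j$, $0\le a\le1$. We call $G_j$ the *certified gain* and accept candidate $j$ if $G_j>0$.

A rejected candidate is replaced by a slightly corrected direct estimator. The correction uses the rays

$$T_{j,t}(y)=y+(t-1)RL'g_j(y),\qquad t>0.$$

**Lemma 1** *For each $j$, the following statements hold.*

*(a) $\|g_j(y)-g_j(y^*)\|\le\|R^{-1/2}(y-y^*)\|$ for all $y,y^*$, and $0\le k_j\le m$.*

*(b) $T_{j,t}$ is a Lipschitz bijection of $\mathbb R^n$, and $T_{j,t}^{-1}(z)$ is continuous in $(t,z)$.*

*(c) Let $g_j$ be differentiable at $y$, and let $J_t$ be the absolute Jacobian determinant of $T_{j,t}$ at $y$. Then $J_t$ is nondecreasing in $t$ and $J_t\ge t^{k_j}$. Moreover, $J_tt^{-k_j}$ is nondecreasing on $[1,\infty)$.*

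Appendix 1 contains the proof. Let $w(t)=\frac12\min\{1,t^{-2}\}$, which is a probability density on $(0,\infty)$, and set

$$\eta_j(y)=\frac{\mathbf 1\{G_j(y)>0\}}{4(1+v_j(y))},\qquad \tau_j(t,y)=\sqrt{t^2+\eta_j(y)\min\{1,t^2\}}. \tag{6}$$

By Lemma 1(b), functions $F_{j,t}$ and $H$ from $\mathbb R^n$ to $\mathbb R^m$ are defined by

$$F_{j,t}\big(T_{j,t}(y)\big)=4\big(\tau_j(t,y)-t\big)g_j(y),\qquad H=\sum_j\pi_j\int_0^\infty F_{j,t}\,w(t)\,dt. \tag{7}$$

Since $\tau_j-t\le\eta_j/2$, we have $\|F_{j,t}\|\le1/4$ and hence $\|H\|\le1/4$. The *safeguarded predictors* are

$$\delta_j=\begin{cases}a_j\hat\mu_j+(1-a_j)\bar y,&G_j>0,\\ \bar y-H(y),&G_j\le0.\end{cases} \tag{8}$$

**Algorithm 1** Safeguarded prediction

1. Fix the candidate penalties and their weights.
2. Select $\hat\jmath$ by any method and compute $\hat\mu_{\hat\jmath}$.
3. Compute $a_{\hat\jmath}$ and $G_{\hat\jmath}$ from (5).
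4. Report $\delta_{\hat\jmath}$ from (8).

An accepted fit with $k_j\ge v_j$ is reported unchanged. The other candidates enter only after a rejection.

### 2.3 Exact minimaxity and its cost

Write $x^+=\max\{x,0\}$. The first theorem concerns all candidates at once.

**Theorem 1** *In the setting of Sect. 2.1, for every $\theta\in\mathbb R^n$,*

$$E_\theta\ \sup_j\ \exp\Big\{\frac{Q(\delta_j)-Q(\bar y)+G_j^+}{8}\Big\}\le1. \tag{9}$$

*Consequently, $\delta_{\hat\jmath}$ is minimax for every tuning rule, and*

$$\mathrm{MSE}_\theta(\delta_{\hat\jmath})\le\operatorname{tr}S-E_\theta G_{\hat\jmath}^+. \tag{10}$$

The proof is given in Appendix 2. Because the supremum is inside the expectation, (10) holds even if the index is chosen by an adversary who knows $\theta$ and $e$.

The second theorem shows that the safeguard preserves the accuracy of the selected fit. It also covers the compromises $\hat\mu_{j,\alpha}=\alpha\hat\mu_j+(1-\alpha)\bar y$.

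**Theorem 2** *There is an absolute constant $c$ such that the following holds in the setting of Sect. 2.1. For every $\theta$ and $x>0$, with probability at least $1-6e^{-x}$,*

$$Q(\delta_j)\le Q(\hat\mu_{j,\alpha})+c\Big(1+x+\log\frac1{\pi_j}+\log\min\Big\{m,\frac1\alpha\Big\}\Big) \tag{11}$$

*simultaneously for all $j$ and all $\alpha\in[0,1]$. Moreover, for every tuning rule and every $\theta$,*

$$\mathrm{MSE}_\theta(\delta_{\hat\jmath})\le\min\Big\{\operatorname{tr}S,\ \ \mathrm{MSE}_\theta(\hat\mu_{\hat\jmath})+c\Big(1+E_\theta\log\frac1{\pi_{\hat\jmath}}\Big)\Big\}. \tag{12}$$

The proof is given in Appendix 3. The cost in (12) is a total over all domains. With $M$ equally weighted candidates, it is $c(1+\log M)/m$ per domain. Any bound on the MSE of the tuned predictor therefore carries over to an exactly minimax predictor with this additive term.

The factor $\alpha$ matters when the measurement errors are of intermediate size, so that neither the fit nor the direct estimator is best. By (11), the safeguard matches the best compromise, chosen in hindsight, at a further cost of order $\log m$.

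The constants are not optimized. For $M=1000$ and $k_j=v_j$, acceptance requires $k_j$ to exceed about 340. The safeguard as stated is thus meant for several hundred domains or more.

## 3 Conservative MSE estimation and weaker assumptions

### 3.1 MSE bound after tuning

The Jackknife of Burgard et al. (2021) is conservative on the premise that the uncertainty set is large enough. Theorem 1 yields an estimator of the total MSE that needs no such premise. The following statement is immediate from (10), (9) and Markov's inequality.

**Corollary 1** *In the setting of Sect. 2.1, let $\widehat{\mathrm{MSE}}=\operatorname{tr}S-G_{\hat\jmath}^+$. For every tuning rule, every $\theta$ and $x>0$,*

$$E_\theta\widehat{\mathrm{MSE}}\ge\mathrm{MSE}_\theta(\delta_{\hat\jmath}),\qquad P_\theta\big\{Q(\delta_{\hat\jmath})>Q(\bar y)-G_{\hat\jmath}^++8x\big\}\le e^{-x}.$$

The estimator is pessimistic, since $G_j$ is at most half of the plug-in saving $2a_jk_j-a_j^2v_j$. The second inequality is a confidence statement about the realized loss. Trippe et al. (2024) developed statements of this kind for a prespecified pair of estimators.

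### 3.2 Measurement errors that depend on the model errors

Independence of $D$ and $e$ can fail when covariates and responses come from the same survey. The exponential form of (9) limits the damage.

**Corollary 2** *Let $e\sim N(0,R)$, and let the mutual information $\mathcal I$ between $e$ and $(X,D,b)$ be finite. Then $E\,Q(\delta_{\hat\jmath})\le\operatorname{tr}S+8\,\mathcal I$ for every tuning rule.*

To see this, use the inequality $E_PW\le\mathrm{KL}(P\|P_0)+\log E_{P_0}e^W$ (Boucheron et al. 2013, Chap. 4). Take $P$ as the conditional law of $e$ given $(X,D,b)$, $P_0=N(0,R)$ and $W=\sup_j\{Q(\delta_j)-Q(\bar y)\}/8$. Then apply (9) and average. This use of mutual information follows Russo and Zou (2020).

### 3.3 Unknown error scale

Return to independent measurement errors, and let $e\sim N(0,\sigma^2R)$ with unknown $\sigma$. Suppose that $\hat\sigma^2$ is independent of $y$ and that $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. For a constant $K$, modify the safeguard in three places:

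- Replace $v_j$ by $v_j/\hat\sigma^2$ in $a_j$, $N_j$ and $\eta_j$.
- Accept candidate $j$ if $a_jk_j>K+32\log(N_j^{3/2}/\pi_j)$.
- Replace the indicator in (6) by $\mathbf 1\{k_j>K\}$.

**Theorem 3** *There are absolute constants $K$ and $c$ such that, if $\nu\ge2m$, the modified safeguard satisfies*

$$\mathrm{MSE}_\theta(\delta_{\hat\jmath})\le\min\Big\{\sigma^2\operatorname{tr}S,\ \ \mathrm{MSE}_\theta(\hat\mu_{\hat\jmath})+c\sigma^2\Big(1+E_\theta\log\frac1{\pi_{\hat\jmath}}\Big)\Big\}$$

*for all $\theta$, all $\sigma>0$ and all tuning rules, including rules that use $\hat\sigma^2$.*

Appendix 4 contains the proof. The theorem applies to a random intercept model with domain-level covariates, homoscedastic errors and at least three units per domain. There, $y$ is the vector of domain sample means and $\hat\sigma^2$ is the pooled within-domain variance.

## 4 Lower bounds

It remains to ask whether a different construction could be cheaper, perhaps by exploiting knowledge of the tuning rule, and whether convexity is needed.

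**Theorem 4** *Let $n=m$ and $R=L=\tilde X=I$, without random effects.*

*(a) For every $M\ge2$, there are at most $M$ weighted LASSO penalties and a tuning rule $\hat\jmath(y)$ such that every minimax predictor $\delta$ satisfies*

$$\sup_\theta\big\{\mathrm{MSE}_\theta(\delta)-\mathrm{MSE}_\theta(\hat\mu_{\hat\jmath})\big\}\ge0.3\min\{m,\lfloor\log_2M\rfloor\}.$$

*(b) For every $\epsilon\in(0,1)$, there is a penalty $h$ for which $h(\beta)+\epsilon\|\beta\|^2/2$ is convex and whose predictor $\hat\mu$ from (4) has the following property. Every minimax predictor $\delta$ satisfies*

$$\sup_\theta\big\{\mathrm{MSE}_\theta(\delta)-\mathrm{MSE}_\theta(\hat\mu)\big\}\ge(1-\epsilon)m.$$

The proof is given in Appendix 5. The direct estimator never has an excess above $m$. Together with (12), part (a) therefore determines the worst-case price of exact minimaxity after tuning. For $M\ge2$, it equals $\min\{m,\log M\}$ up to absolute constants. The rule in (a) is constructed for this purpose, and particular rules may be cheaper. By part (b), an arbitrarily small amount of concavity can raise the price to nearly $m$, even without tuning.

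## 5 Conclusion

Under normal model errors, convex regularization can be tuned freely and still be protected against covariate measurement errors of any size, provided these are independent of the model errors. The protection is exact in finite samples. Its cost is bounded by a multiple of one plus the expected code length of the selected regularization, and the logarithmic order is optimal in the worst case.

The guarantees concern the sum of the domain MSEs. They do not apply to individual domains or to the coefficient $\beta$. Open problems include the best constants, exact dominance under non-normal sampling errors, and the price for specific rules such as cross validation.

## Appendix 1: Proof of Lemma 1

In all appendices, we replace $y$ by $R^{-1/2}y$ and $L$ by $LR^{1/2}$. Thus $R=I$, and $L$ has operator norm one. The index $j$ is dropped when it is fixed. The letter $c$ denotes absolute constants that may change between occurrences.

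Let $r=y-\tilde X\hat\beta-Z\hat b$. The optimality condition in (4) is $(\tilde X,Z)'r\in\partial h(\hat\beta,\hat b)$. Monotonicity of $\partial h$ gives, for two responses $y$ and $y^*$,

$$(r-r^*)'(y-y^*)\ge\|r-r^*\|^2. \tag{13}$$

Hence $r$ is unique and 1-Lipschitz, and so is $g=Lr$. By Rademacher's theorem, $g$ is differentiable almost everywhere. For fixed $z$, put $\phi(\xi)=g(z+L'\xi)$, $\xi\in\mathbb R^m$. Then (13) implies

$$(\phi(\xi)-\phi(\xi^*))'(\xi-\xi^*)\ge\|\phi(\xi)-\phi(\xi^*)\|^2. \tag{14}$$

The Lipschitz map $\xi\mapsto\xi+(t-1)\phi(\xi)$ is therefore strongly monotone with constant $\min\{1,t\}$. Such a map is a bijection of $\mathbb R^m$ (Minty 1962). Consequently, $T_t$ maps each affine space $z+L'\mathbb R^m$ bijectively onto itself. The map $(t,y)\mapsto(t,T_t(y))$ is a continuous bijection of $(0,\infty)\times\mathbb R^n$, and its inverse is continuous by invariance of domain. This proves (b).

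At a point of differentiability, let $A=(\partial g/\partial y')L'$. By (14), $\xi'A\xi\ge\|A\xi\|^2$ for all $\xi$. Apply this to the real and imaginary parts of an eigenvector. For each eigenvalue $\lambda$, the numbers $\alpha=\operatorname{Re}\lambda$ and $\rho=|\lambda|^2$ then satisfy $\alpha^2\le\rho\le\alpha\le1$. Thus $k=\operatorname{tr}A\in[0,m]$, which completes (a).

With $s=t-1>-1$, we have $J_t=|\det(I+sA)|=\prod_\lambda|1+s\lambda|$. Direct calculation gives

$$\frac{d}{dt}\log|1+s\lambda|=\frac{\alpha+s\rho}{|1+s\lambda|^2}\ge0,\qquad \frac{\alpha+s\rho}{|1+s\lambda|^2}-\frac\alpha t=\frac{s\{\rho-\alpha^2+(1-\alpha)(\alpha+s\rho)\}}{t\,|1+s\lambda|^2}.$$

The expression in braces is nonnegative. Hence $J_t$ is nondecreasing, while $J_tt^{-k}$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Since $J_1=1$, statement (c) follows. ∎

## Appendix 2: Proof of Theorem 1

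Let $f$ be the density of $N(\theta,I)$ and $\varepsilon=L(y-\theta)$. For $F\in\mathbb R^m$, define

$$\Phi(F)=\exp\{(Q(\bar y-F)-Q(\bar y))/8\}=\exp\{(\|F\|^2-2\varepsilon'F)/8\}.$$

This function is convex in $F$. For $\xi\in\mathbb R^m$, the bound $\|L'\xi\|\le\|\xi\|$ gives

$$f(y+L'\xi)\ge f(y)e^{-\varepsilon'\xi-\|\xi\|^2/2},\qquad\text{hence}\qquad f(y)\Phi(4\xi)\le f(y+L'\xi)e^{5\|\xi\|^2/2}. \tag{15}$$

We also use the area formula for Lipschitz bijections (Evans and Gariepy 2015, Chap. 3). For measurable $\varphi\ge0$, it states that

$$\int\varphi(T_t(y))J_t(y)\,dy=\int\varphi(z)\,dz. \tag{16}$$

Fix $j$ and a point $y$ at which $g$ is differentiable. Write $P(t)=f(T_t(y))$, $\psi(t)=w(t)J_t(y)$ and $\tau=\tau(t,y)$. The core of the proof is the one-dimensional inequality

$$\frac{\mathbf 1\{G>0\}}{\pi_j}f(y)\Phi(ag)e^{G/8}+\int_0^\infty\psi(t)P(\tau)e^{5v(\tau-t)^2/2}\,dt\le\int_0^\infty\psi(t)P(t)\,dt. \tag{17}$$

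If $G\le0$, then $\tau=t$ and (17) is an equality. Assume $G>0$. Then $k\ge ak>16$.

*Step 1: the gain from the correction.* Put $\gamma=\eta\min\{1,t^{-2}\}\le1/4$. Then $\tau=t\sqrt{1+\gamma}$ and $(\tau-t)^2\le\eta\gamma/4$. Since $v\eta\le1/4$,

$$\tfrac52v(\tau-t)^2\le\tfrac58v\eta\gamma\le\tfrac5{32}\gamma. \tag{18}$$

The map $t\mapsto\tau$ is an increasing, piecewise smooth bijection of $(0,\infty)$. By Lemma 1(c) and $k\ge2$, the function $\psi$ is nondecreasing.

For $t<1$, we have $d\tau/dt=\sqrt{1+\gamma}$ and $\psi(t)\le\psi(\tau)$. For $t>1$, we have $d\tau/dt=t/\tau$ and $\psi(t)\le(t/\tau)^{k-2}\psi(\tau)$. As $k\ge4$, both cases give

$$\psi(t)\le(1+\gamma)^{-1/2}\psi(\tau)\frac{d\tau}{dt}\le e^{-7\gamma/16}\psi(\tau)\frac{d\tau}{dt}. \tag{19}$$

On $[0,1/4]$, we have $e^{-9\gamma/32}\le1-\gamma/4$. By (18) and (19), the integral on the left of (17) is therefore at most $\int_0^\infty\psi(\tau)P(\tau)(1-\gamma/4)\,d\tau$.

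For $1\le\tau\le3/2$, we have $\gamma\ge4\eta/9$ and $\psi(\tau)\ge2\tau^k/9$. Since $\eta\ge1/(4N)$,

$$\int_0^\infty\psi(t)P(\tau)e^{5v(\tau-t)^2/2}\,dt+\frac{I_0}{162N}\le\int_0^\infty\psi(t)P(t)\,dt,\qquad I_0=\int_1^{3/2}t^kP(t)\,dt. \tag{20}$$

*Step 2: a lower bound for $I_0$.* Let $t_0=1+a/4$. We have $a^2N\ge a^2\max\{k,v\}=ak>16$. Hence the interval with center $t_0$ and radius $N^{-1/2}$ lies in $[1,3/2]$. On it, the second derivative of $\log(t^kP(t))$ is at least $-(k+v)\ge-N$. Taylor's formula at $t_0$ and Jensen's inequality on this interval yield

$$I_0\ge2e^{-1/6}N^{-1/2}\,t_0^kP(t_0)\ge1.62\,N^{-1/2}\,t_0^kP(t_0). \tag{21}$$

*Step 3: the damage from acceptance.* Apply (15) with $\xi=ag/4$. Use $a^2v\le ak$, the definition of $G$, and $\log t_0\ge7a/32$. This gives

$$\frac{f(y)\Phi(ag)e^{G/8}}{\pi_j}\le\frac{P(t_0)e^{7ak/32}}{100N^{3/2}}\le\frac{t_0^kP(t_0)}{100N^{3/2}}\le\frac{I_0}{162N},$$

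where the last step is (21). Together with (20), this proves (17).

*Step 4: integration.* At $z=T_t(y)$, we have $z+L'F_{j,t}(z)/4=T_\tau(y)$. Applying (15) at $z$ and then (16), we obtain

$$E\,\Phi(F_{j,t})\le\int f(T_{\tau(t,y)}(y))\,e^{5v(\tau-t)^2/2}J_t(y)\,dy.$$

By (16), the right-hand side of (17) integrates over $y$ to $\int w=1$. Tonelli's theorem thus gives

$$E\big[\mathbf 1\{G_j>0\}\Phi(a_jg_j)e^{G_j/8}\big]+\pi_j\int_0^\infty E\,\Phi(F_{j,t})\,w(t)\,dt\le\pi_j.$$

Sum over $j$. By (7) and the convexity of $\Phi$,

$$E\Big[\Phi(H)+\sum_j\mathbf 1\{G_j>0\}\Phi(a_jg_j)e^{G_j/8}\Big]\le1. \tag{22}$$

Each term under the supremum in (9) is one of the nonnegative summands in (22). This proves (9), and Jensen's inequality gives (10). ∎

## Appendix 3: Proof of Theorem 2

Fix $j$. Put $u=\varepsilon'g$ and $U(\alpha)=2\alpha u-\alpha^2v=Q(\bar y)-Q(\hat\mu_{j,\alpha})$.

*Step 1: deviation bounds.* For $|s|\le1/2$, we have $\log(1+s)\ge s-s^2$. Combine (16) for $\varphi=f$ and $t=1+s$ with the first part of (15) and Lemma 1(c). The result is

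$$E\exp\{s(k-u)-s^2(k+v)\}\le1. \tag{23}$$

This is a finite-dimensional instance of the change of variables argument of Ramer (1974).

Let $x_j=x+\log(1/\pi_j)$, $\kappa=E\sqrt v$ and $s_0=\sqrt{x_j}/\{2(\kappa+\sqrt{x_j})\}$. Consider the inequalities

$$|\sqrt v-\kappa|\le\sqrt{2x_j},\qquad s(k-u)-s^2(k+v)\le x_j\quad\text{for }s\in\{s_0,-s_0,-\tfrac12\}. \tag{24}$$

Since $\sqrt v$ is 1-Lipschitz, the first one fails with probability at most $2e^{-x_j}$ by Gaussian concentration (Boucheron et al. 2013, Theorem 5.6). By (23), each of the other three fails with probability at most $e^{-x_j}$. By (22), the inequality

$$Q(\bar y-H)\le Q(\bar y)+8x \tag{25}$$

fails with probability at most $e^{-x}$. Hence, with probability at least $1-6e^{-x}$, (25) holds and (24) holds for all $j$. We work on this event.

The first part of (24) gives $\kappa\le\sqrt v+\sqrt{2x_j}$ and $\sqrt v\le\sqrt2(\kappa+\sqrt{x_j})$. Therefore

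$$x_j/s_0+2s_0v\le B:=4\sqrt{x_jv}+5x_j.$$

As $s_0\ge s_0^2$, the inequality for $s=s_0$ remains true when $k$ is replaced by $\min\{k,v\}=av$. The three values of $s$ now yield

$$av-u\le B,\qquad u-av\le B\ \text{ if }k<v,\qquad u\le2k+2x_j\ \text{ if }k\ge v. \tag{26}$$

In particular, $u\le2k+B$ in all cases.

*Step 2: accepted candidates.* If $G>0$, then

$$Q(\delta_j)-Q(\hat\mu_{j,\alpha})=U(\alpha)-U(a)=2(\alpha-a)(u-av)-(\alpha-a)^2v. \tag{27}$$

The case $\alpha>a$ occurs only if $k<v$. By (26), the right-hand side is at most $2|\alpha-a|B-(\alpha-a)^2v\le26x_j$.

*Step 3: rejected candidates.* If $G\le0$, then (25) gives $Q(\delta_j)-Q(\hat\mu_{j,\alpha})\le8x+U(\alpha)$. From $u\le2k+B$ and $8\alpha\sqrt{x_jv}\le48x_j+\alpha^2v/3$, we get

$$U(\alpha)\le4\alpha k+58x_j-\tfrac23\alpha^2v.$$

For $\alpha\le1/m$, this is at most $4+58x_j$. For $\alpha>1/m$, use $4\alpha k-\alpha^2v/3\le\min\{4k,12k^2/v\}\le12ak$ to obtain

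$$U(\alpha)\le12ak+58x_j-\tfrac13\alpha^2v. \tag{28}$$

Rejection implies $ak\le c(1+x_j+\log N)$. Since $k\le ak+v$, we have $N\le(1+ak)\,\alpha^{-2}(1+2\alpha^2v)$. The resulting multiple of $\log(1+ak)$ is at most $ak/2$ plus a constant. Hence

$$ak\le c\{1+x_j+\log(1/\alpha)+\log(1+2\alpha^2v)\}.$$

Insert this into (28). The last logarithm is absorbed by $-\alpha^2v/3$ up to a constant. This proves (11).

Finally, put $\alpha=1$ and $j=\hat\jmath$ in (11) and integrate the tail bound. After enlarging $c$, this and Theorem 1 give (12). ∎

## Appendix 4: Proof of Theorem 3

Rescaling $y$ preserves (13), so we may assume $\sigma=1$. Write $\omega=\hat\sigma^2$ and take $K\ge16$. A subscript 1 marks the value of a quantity at $\omega=1$.

*Minimaxity.* We prove (17) on average over $\omega$, with the new acceptance rule and without the factor $e^{G/8}$. Step 4 of Appendix 2 then gives (22) without that factor, and minimaxity follows.

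If $k\le K$, the candidate is rejected and $\tau=t$, so there is nothing to prove. Let $k>K$, which implies $\nu>2K$. Now $v\eta\le\omega/4$. By the first inequality in (18) and by (19), the integral on the left of (17) is at most

$$\int_0^\infty\psi(\tau)P(\tau)\,e^{(5\omega-14)\gamma/32}\,d\tau.$$

Put $\bar\gamma=\eta_1\min\{1,\tau^{-2}\}$. For fixed $\tau$, we have $\min\{1,\omega\}\bar\gamma\le\gamma\le\frac54\max\{1,\omega\}\bar\gamma$ and $\gamma\le1/4$. The exponential factor is therefore at most $1$ for $\omega<1/2$, at most $1-\bar\gamma/20$ for $1/2\le\omega\le2$, and at most $1+2\omega^2e^\omega\bar\gamma$ for $\omega>2$.

As $\nu\to\infty$, the probability of $1/2\le\omega\le2$ tends to one and $E[\omega^2e^\omega\mathbf 1\{\omega>2\}]$ tends to zero. For large $K$, the mean of the factor is thus at most $1-\bar\gamma/40$. Consequently, (20) holds on average with $I_0/(1620N_1)$ in place of $I_0/(162N)$.

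Suppose that the candidate is accepted. Let $N_*=\max\{1,\omega\}N$, so that $N_*\ge\max\{N,N_1\}$. Since $a^2N_*\ge ak>16$, the argument for (21) gives $t_0^kP(t_0)\le N_*^{1/2}I_0$. Using (15), $a^2v\le\omega ak$, $ak\le\nu/2$ and the acceptance rule, we find

$$\frac{f(y)\Phi(ag)}{\pi_j}\le\frac{t_0^kP(t_0)\,e^{(5\omega-7)ak/32}}{\pi_j}\le e^{-K/32}\max\{1,\omega\}^{3/2}\,e^{\nu(5\omega-6)^+/64}\,\frac{I_0}{N_1}.$$

The chi-squared moment generating function gives $Ee^{\nu(5\omega-6)/32}=(16e^{-3/8}/11)^{\nu/2}\le1$. By the Cauchy–Schwarz inequality, the mean of the right-hand side is at most $c\,e^{-K/32}I_0/N_1$, with $c$ independent of $K$. For large $K$, this is below $I_0/(1620N_1)$, as required. We fix such a $K$.

*Cost.* The events (24) and (25) keep their probability bounds. In addition, $|\omega-1|\le2\sqrt{x/\nu}+2x/\nu$ with probability at least $1-2e^{-x}$ (Laurent and Massart 2000, Lemma 1). On these events, it suffices to bound $U(1)-U(a)$ after acceptance, and $U(1)$ after rejection, by $c(1+x_j)$.

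If $x>\nu/100$, then $m<50x$. For any $a\in[0,1]$, including $a=0$, the bound $u\le2k+B$ gives

$$U(1)-U(a)\le(2u-v)^+\le4m+26x_j\le226x_j.$$

Now let $x\le\nu/100$. Then $|\omega-1|\le2.2\sqrt{x/\nu}$ and $1/2\le\omega\le2$. For an accepted candidate with $a=1$, the difference is zero. If $a<1$, then $av=\omega k$ and $k<2v$. The inequality for $-s_0$ in (24), together with $k^2/\nu\le k/2\le v$, yields

$$u-av=(u-k)+(1-\omega)k\le\tfrac32B+2.2\sqrt{xv}\le3B.$$

The identity in (27) then gives $U(1)-U(a)\le174x_j$.

For a rejected candidate, $a_1\le2a$ and $N\le2N_1$ imply $a_1k\le c(1+x_j+\log N_1)$. Step 3 of Appendix 3 with $\alpha=1$ gives $U(1)\le c(1+x_j)$. Integrating the tail bound completes the proof. ∎

## Appendix 5: Proof of Theorem 4

*Step 1: minimax predictors cannot gain uniformly on a lattice.* This reflects the link between recurrence and admissibility found by Brown (1971). Let $\Gamma$ be a translate of $d\mathbb Z^m$, $d>0$, and let $\delta$ be minimax. We claim that

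$$\sup_{\theta\in\Gamma}\mathrm{MSE}_\theta(\delta)=m. \tag{29}$$

By Jensen's inequality, we may assume that $\delta=y-F(y)$ is not randomized. Let $\varphi_\Lambda$ be the density of $N(0,\Lambda I)$, and take $\Lambda\ge2$. Under the prior $\varphi_{\Lambda-1}$, the average MSE of $\delta$ equals $m(1-1/\Lambda)+\int\|F-y/\Lambda\|^2\varphi_\Lambda$. It is at most $m$, so the triangle inequality gives $\int\|F\|^2\varphi_\Lambda\le4m/\Lambda$.

Suppose that (29) fails. By the triangle inequality, there is $\kappa>0$ with $E_\theta\|F\|^2\ge\kappa$ on $\Gamma$. Moreover,

$$\sum_{\theta\in\Gamma}\varphi_{\Lambda-1}(\theta)\varphi_1(y-\theta)=\varphi_\Lambda(y)\sum_{\theta\in\Gamma}\varphi_{1-1/\Lambda}\big(\theta-(1-1/\Lambda)y\big)\le C\varphi_\Lambda(y),$$

where $C$ depends only on $m$ and $d$. Hence $\kappa\sum_{\theta\in\Gamma}\varphi_{\Lambda-1}(\theta)\le4Cm/\Lambda$. As $\Lambda\to\infty$, the left-hand side tends to $\kappa d^{-m}>0$. This contradiction proves (29).

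*Step 2: part (a).* Let $q=\min\{m,\lfloor\log_2M\rfloor\}$. For $j\in\{0,1\}^q$, take $h_j(\beta)=0.8\sum_{i\le q}j_i|\beta_i|$. The fit soft-thresholds $y_i$ at $0.8j_i$ for $i\le q$ and leaves the other coordinates unchanged. Let $\hat\jmath_i=1$ exactly if the fractional part of $|y_i|/d$ exceeds $1/2$.

Take $\theta\in\Gamma=\{d(\mathbb Z+\frac12)\}^m$ and put $\zeta_i=\operatorname{sign}(\theta_i)e_i\sim N(0,1)$. If $i\le q$ and $|\zeta_i|<d/2-0.8$, the squared error in coordinate $i$ is $(\zeta_i-0.8\cdot\mathbf 1\{\zeta_i>0\})^2$. In all cases, it is at most $(|\zeta_i|+0.8)^2$. Now

$$E(\zeta_i-0.8\cdot\mathbf 1\{\zeta_i>0\})^2=1.32-1.6\,E\zeta_i^+<0.69.$$

For large $d$, we thus have $\mathrm{MSE}_\theta(\hat\mu_{\hat\jmath})\le m-0.3q$ throughout $\Gamma$. The claim follows from (29).

*Step 3: part (b).* Let $h(\beta)=\sum_i\rho(\beta_i)$, where $\rho$ has period $d$ and $\rho(s)=\epsilon s(d-s)/2$ on $[0,d]$. The function $\rho(s)+\epsilon s^2/2$ is piecewise linear with increasing slopes, hence convex. The objective in (4) is therefore $(1-\epsilon)$-strongly convex, and $\hat\mu_i$ is a $(1-\epsilon)^{-1}$-Lipschitz function of $y_i$.

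For $\theta\in d\mathbb Z^m$, the optimality condition gives $\hat\mu_i=\theta_i$ whenever $|e_i|\le\epsilon d/2$. On this lattice,

$$\mathrm{MSE}_\theta(\hat\mu)\le m(1-\epsilon)^{-2}E\big[\{(|e_1|-\epsilon d/2)^+\}^2\big],$$

which is at most $\epsilon m$ for large $d$. The claim again follows from (29). ∎

## References

- Barron AR, Cover TM (1991) Minimum complexity density estimation. IEEE Trans Inf Theory 37:1034–1054
- Berk R, Brown L, Buja A, Zhang K, Zhao L (2013) Valid post-selection inference. Ann Stat 41:802–837
- Bertsimas D, Copenhaver MS (2018) Characterization of the equivalence of robustification and regularization in linear and matrix regression. Eur J Oper Res 270:931–942
- Bhagwat P, Strawderman WE, George EI (2026) Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717
- Bock ME (1982) Employing vague inequality information in the estimation of normal mean vectors. In: Statistical decision theory and related topics III, vol 1. Academic Press, New York
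- Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford
- Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann Math Stat 42:855–903
- Burgard JP, Krause J, Kreber D, Morales D (2021) The generalized equivalence of regularization and min–max robustification in linear mixed models. Stat Pap 62:2857–2883
- Evans LC, Gariepy RF (2015) Measure theory and fine properties of functions, revised edn. CRC Press, Boca Raton
- Fay RE, Herriot RA (1979) Estimates of income for small places: an application of James–Stein procedures to census data. J Am Stat Assoc 74:269–277
- George EI (1986) Minimax multiple shrinkage estimation. Ann Stat 14:188–205
- Henderson CR (1975) Best linear unbiased estimation and prediction under a selection model. Biometrics 31:423–447
- Ignatiadis N, Wager S (2019) Covariate-powered empirical Bayes estimation. Adv Neural Inf Process Syst 32. arXiv:1906.01611
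- James W, Stein C (1961) Estimation with quadratic loss. Proc Fourth Berkeley Symp Math Stat Probab 1:361–379
- Kuriki S, Takemura A (2000) Shrinkage estimation towards a closed convex set with a smooth boundary. J Multivar Anal 75:79–111
- Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. Ann Stat 28:1302–1338
- Leung G, Barron AR (2006) Information theory and mixing least-squares regressions. IEEE Trans Inf Theory 52:3396–3410
- Li KC, Hwang JT (1984) The data-smoothing aspect of Stein estimates. Ann Stat 12:887–897
- Maruyama Y (2014) $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302
- Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346
- Ramer R (1974) On nonlinear transformations of Gaussian measures. J Funct Anal 15:166–187
- Russo D, Zou J (2020) How much does your data exploration overfit? Controlling bias via information usage. IEEE Trans Inf Theory 66:302–323
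- Sclove SL, Morris C, Radhakrishnan R (1972) Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. Ann Math Stat 43:1481–1490
- Stein CM (1981) Estimation of the mean of a multivariate normal distribution. Ann Stat 9:1135–1151
- Tibshirani RJ, Taylor J (2012) Degrees of freedom in lasso problems. Ann Stat 40:1198–1232
- Trippe BL, Deshpande SK, Broderick T (2024) Confidently comparing estimates with the c-value. J Am Stat Assoc 119:983–994
- Ybarra LMR, Lohr SL (2008) Small area estimation when auxiliary information is measured with error. Biometrika 95:919–931
- Zhou HH, Hwang JTG (2005) Minimax estimation with thresholding and its application to wavelet analysis. Ann Stat 33:101–125
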